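# The limits of compression for quiver neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganev and Walters compress any quiver neural network with rescaling activations, without loss, until the width of each vertex is at most its incoming path count. We determine how much further one can go when, as in their algorithm, the hidden activations may be replaced by other rescaling activations. Suppose there are $h$ hidden vertices, the input has dimension $n$, and each output has dimension at least $m>h$. On every quiver and at every hidden vertex, the worst-case optimal width is the smaller of the incoming and outgoing path counts, up to a factor $1-\sqrt{h/m}$ and an additive term $2(n+h)$. On the densely connected quiver we determine it to within $n$ neurons. For scalar inputs, the largest width jumps from at most $2$ to order $\sqrt{h2^h}$ as $m$ passes from $h$ to $h+1$. If a relative error $\varepsilon$ is allowed, the jump from polynomial to exponential width occurs instead at $m=(1+o(1))\,h\log h/\log(1/\varepsilon)$.

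## 1. Introduction

A quiver neural network, as defined by Ganev and Walters [GW], has a feature space at each vertex of a directed acyclic graph and a weight matrix on each edge. Their main application concerns *rescaling* activations, which have the form $v\mapsto\lambda(v)v$. By successive QR decompositions, they replace such a network by a narrower one with new rescaling activations and the same feedforward function. For a wide network, the resulting width at a vertex $i$ is the number $P_i$ of paths from source coordinates to $i$. With skip connections, this can be exponential in the number of vertices.

Ganev and Walters show that, under a full-rank condition, the output is the minimal *subnetwork* of the original. A network with the same function need not be a subnetwork, however, and its activations may be unrelated to the original ones. This paper compares the QR algorithm with all such networks.

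The difficulty for lower bounds is that each hidden vertex carries an arbitrary function $\lambda$, so even a narrow network has infinitely many degrees of freedom. On the other hand, each activation contributes only one scalar per input. When the outputs outnumber these scalars, the graph of the feedforward function satisfies polynomial equations that depend on the weights alone. We show that these equations constrain the width of every individual vertex.

For approximate compression, the count of one output per scalar is no longer correct. A narrow network can also make use of the *ordering* of its $h$ scalars, which carries about $h\log h$ further nats. We show that it can use asymptotically all of this information, and no more.

Our contributions are:

1. A lossless compression algorithm, valid on every neural quiver, that uses outgoing as well as incoming paths (Theorem 4.1).
2. A nearly matching lower bound at every hidden vertex of every neural quiver, against arbitrary rescaling activations (Theorem 4.2). Its hypothesis $m>h$ is sharp (Proposition 4.3 and Theorem 4.4).
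3. The optimal lossless widths of the dense quiver, to within the input dimension (Theorem 4.4).
4. The threshold for lossy compression on the dense quiver, including its leading constant (Theorem 5.1).

**Terminology.** Compression refers to widths only. Like the activations returned by the QR algorithm, ours are defined using the original network. They are generally not radial, and we do not claim that they are cheap to evaluate. The lower bounds hold however complicated the new activations are, and the networks that witness them are radial. Norms are Euclidean, logarithms are natural, and $[k]=\{1,\dots,k\}$.

## 2. Related work

**Rescaling activations.** QR compression was introduced for sequential radial networks in [GLW] and extended to quivers and general rescaling activations in [GW]. Bird [Bi] uses the same orthogonal symmetry to sparsify weights. To our knowledge, [GW] gives the best previous lossless width bound for this class, and no lower bound against arbitrary rescaling activations was known. The width $n+m+1$ in Proposition 4.3 also occurs in [GLW], for approximation at a depth that grows with the accuracy. Maiorov and Pinkus [MP] showed that a specially designed pointwise activation makes networks of fixed size universal. Optimal lossless compression with a fixed pointwise activation is studied in [Fa].

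**Quiver representations and minimal realizations.** The matrices $H_i$ of Section 3 are those used by Armenta, Brüstle, Hassoun and Reineke to describe double framed moduli spaces [ABHR, Theorem 5.1 and Corollary 5.2]. Passing to their images is the minimal realization construction of Kalman [Ka] and Nisan [Ni]. Those results preserve the products of weights along all paths. Here that is neither sufficient, since the activations must still be computable from the features, nor necessary, since the activations can be changed.

**Images of polynomial maps.** Proving lower bounds by escaping the images of polynomial maps is the idea behind Raz's elusive functions [Ra]. Our lossy lower bound uses Warren's sign-pattern method [Wa, GJ].

**Lossy source coding.** The greedy step in Appendix C is matching pursuit [MZ] on a random codebook, as in the sparse regression codes of Venkataramanan, Sarkar and Tatikonda [VST]. What we add is a way to select both the indices and the coefficients of a codeword using only the scalars of a narrow network. The limit involved is an instance of the toric degeneration attached to a regular triangulation [GKZ].

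## 3. Path polynomials

### 3.1. Quiver neural networks

We follow [GW]. A *neural quiver* is a finite connected acyclic directed graph with a distinguished source, the *bias*, such that every non-source vertex has a predecessor other than the bias. The other sources are *inputs*, the sinks are *outputs*, and the remaining $h\ge1$ vertices are *hidden*. We assume there are no parallel edges, since their weight matrices can be added.

A network assigns a width $d_i$ to each vertex, with width $1$ at the bias, and a $d_i\times d_j$ matrix $W_{ij}$ to each edge $j\to i$. It assigns an activation $\rho_i$ to each non-source vertex. Let $n$ be the sum of the input widths. For $x\in\mathbb R^n$, the feature $F_i(x)$ is $1$ at the bias and the corresponding block of $x$ at an input. Elsewhere,
$$F_i(x)=\rho_i(z_i(x)),\qquad z_i(x)=\sum_{j\to i}W_{ij}F_j(x).$$
The feedforward function $F$ lists the output features.

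Throughout, hidden activations are rescaling: $\rho_i(v)=\lambda_i(v)v$ for an arbitrary function $\lambda_i:\mathbb R^{d_i}\to\mathbb R$. The activation is *radial* if $\lambda_i(v)$ depends only on $|v|$. We call $\theta_i(x)=\lambda_i(z_i(x))$ the *gate* at $i$.

A *compression* of a network is a network on the same quiver with the same input and output widths and the same output activations. It is *lossless on* $\Omega\subseteq\mathbb R^n$ if the feedforward functions agree on $\Omega$, and *lossless* if they agree everywhere.

### 3.2. Path counts

Set $P_s=d_s$ at sources and $P^*_o=d_o$ at outputs. At all other vertices, set
$$P_i=\sum_{j\to i}P_j,\qquad P^*_j=\sum_{j\to i}P^*_i,$$
summing over predecessors and successors respectively. Thus $P_i$ counts paths from source coordinates to $i$, and $P_i^*$ counts paths from $i$ to output coordinates.

The hidden widths produced in [GW] are $d_i^{\rm red}=\min(d_i,\sum_{j\to i}d_j^{\rm red})$, with $d_s^{\rm red}=d_s$ at sources. They equal $P_i$ when the original network is wide enough.

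### 3.3. Gates as variables

Introduce a variable $t_i$ for each hidden vertex, and put $t_s=1$ at sources. Write $\partial_i=\partial/\partial t_i$ and $t^S=\prod_{i\in S}t_i$. Define vectors of monomials by
$$\Phi_s=F_s(x)\ \text{ at sources},\qquad \Phi_i=(t_j\Phi_j)_{j\to i}\ \text{ otherwise}.$$
The $P_i$ entries of $\Phi_i$ are distinct, because a path is determined by its vertices.

Put $A_s=\mathrm{Id}$ at sources, and let $A_i$ be the horizontal concatenation of the matrices $W_{ij}A_j$. Dually, put $B_o=\mathrm{Id}$ at outputs, and let $B_j$ be the vertical concatenation of the matrices $B_iW_{ij}$. The *formal preactivations* $Z_i=A_i\Phi_i$ satisfy $Z_i=\sum_{j\to i}W_{ij}\,t_jZ_j$. By induction,
$$z_i(x)=Z_i(x,\theta(x)).\tag{3.1}$$

The *path polynomial* $f_{\mathbf W}$ is the tuple of the $Z_o$ over all outputs $o$. It depends only on the weights. It lies in the vector space $\mathcal V$ of all tuples $(M_o\Phi_o)_o$, where $M_o$ is any $d_o\times P_o$ matrix.

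Let $i$ be hidden. A path through $i$ consists of a path into $i$ and a path out of $i$. So for $f\in\mathcal V$, the coefficients of $\partial_if$ form a $P_i^*\times P_i$ matrix $H_i(f)$. The linear map $H_i$ is onto the space of all such matrices, and
$$H_i(f_{\mathbf W})=B_iA_i,\qquad \operatorname{rank}H_i(f_{\mathbf W})\le\operatorname{rank}A_i\le d_i^{\rm red}\le d_i.\tag{3.2}$$

## 4. Lossless compression

The constructions in this section are justified in Appendix A, and the lower bounds in Appendix B.

### 4.1. Two-sided compression

The linear part of the network downstream of $i$ sees only $B_iz_i$, but the gate $\lambda_i(z_i)$ may depend on all of $z_i$. We therefore keep $B_iz_i$ together with a short generic sketch that determines $z_i$.

Let $T_i$ be the Euclidean closure of $\{s\,\Phi_i(x,t): s\in\mathbb R,\ x\in\mathbb R^n,\ t\in\mathbb R^h\}$. Let $\iota_{ij}:\mathbb R^{P_j}\to\mathbb R^{P_i}$ be the inclusion of the block belonging to the edge $j\to i$.

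> **Algorithm 1 (Two-sided compression).**
>
> 1. Set $C_s=L_s=\mathrm{Id}$ at sources and $L_o=A_o$ at outputs.
> 2. For each hidden $i$, in topological order, choose a generic matrix $R_i$ with $2(n+h)$ rows and set
> $$C_i=R_i\operatorname{diag}(C_j: j\to i),\qquad L_i=\begin{bmatrix}B_iA_i\\ C_i\end{bmatrix}.$$
> The new feature space at $i$ is the image of $L_i$.
> 3. Define the new weights by $W'_{ij}L_j=L_i\iota_{ij}$.
> 4. Choose rescaling factors with $\lambda'_i(L_iv)=\lambda_i(A_iv)$ for all $v\in T_i$.

**Theorem 4.1.** *Algorithm 1 produces a lossless compression whose hidden widths satisfy*
$$k_i\le\min\big(P_i,\ \operatorname{rank}H_i(f_{\mathbf W})+2(n+h)\big)\le\min\big(P_i,\ P_i^*+2(n+h)\big).$$
*If the $\lambda_i$ are continuous, the $\lambda_i'$ can be chosen continuous.*

### 4.2. A lower bound for every quiver

**Theorem 4.2.** *Fix a neural quiver and its input and output widths, and suppose every output has width at least $m>h$. There is a network with hidden activations $v\mapsto e^{-|v|^2}v$ and identity output activations that has the following property. If a compression with hidden widths $k_i$ is lossless on some nonempty open set, then*
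$$k_i\ \ge\ \Big(1-\sqrt{h/m}\Big)\min(P_i,P_i^*)\qquad\text{for every hidden vertex } i.$$

The factor tends to $1$ as $m/h\to\infty$, and it is at least $1/(2h+2)$ even when $m=h+1$.

The idea is to make the gates algebraically independent. Then a lossless compression must have a path polynomial satisfying the same algebraic relations as the original one. We show that fixing these relations leaves at most a fraction $h/m$ of the entries of $H_i$ free to vary. For general weights, this is too little freedom to reach a matrix of small rank.

### 4.3. Few outputs

When $m\le h$, path counts can cease to matter altogether.

**Proposition 4.3.** *Suppose the quiver has one input, one output of width $m$, and a bias edge to every non-source vertex. If $m<h$, every network has a lossless compression with all hidden widths $n+m+1$. If $m=h$, the same holds on any set where the output preactivation is bounded.*

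For example, a sequential network with scalar input and output and $h\ge2$ compresses to width $3$, whereas the QR widths can reach $h+1$. So the minimality proved in [GW] does not extend from subnetworks to arbitrary compressions.

### 4.4. The dense quiver

Let $\mathscr D_h$ have one input, the bias, hidden vertices $1,\dots,h$, and one output of width $m$. Both sources have edges to all non-source vertices. Each hidden vertex has edges to all later ones and to the output. This is the connectivity of DenseNet [HLMW], and
$$P_i=(n+1)2^{i-1},\qquad P_i^*=m\,2^{h-i}.$$

**Theorem 4.4.** *Consider networks on $\mathscr D_h$.*

1. *Every network has a lossless compression with $k_i\le\min(P_i,P_i^*+n)$ for all $i$. If $m\le h$, it has one with $k_i\le n+1$ for all $i$.*
2. *If $m>h$, the network in Theorem 4.2 can be chosen so that $k_i\ge\min(P_i,P_i^*)$ for all $i$.*

For $n=1$ and $m=h+1$, the product $P_iP_i^*$ equals $(h+1)2^h$, and $P_i/P_i^*\in[\frac12,2]$ for some $i$. So the optimal largest width lies between $\sqrt{(h+1)2^{h-1}}$ and $\sqrt{(h+1)2^h}+1$. For $n=1$ and $h=20$, the worst-case largest widths are:

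| Output width | QR compression | Optimal lossless compression |
|---|---|---|
| $m=20$ | $1{,}048{,}576$ | at most $2$ |
| $m=21$ | $1{,}048{,}576$ | exactly $4096$ |

## 5. Lossy compression

We stay with $\mathscr D_h$ and take the output activation to be the identity. A compression with feedforward function $F'$ has *relative error* $\varepsilon$ if $|F'(x)-F(x)|\le\varepsilon|F(x)|$ for all $x\in\mathbb R^n$.

**Theorem 5.1.** *Fix $\varepsilon,\eta\in(0,1)$ and put $m_*=h\log h/\log(1/\varepsilon)$. The following hold for all $h\ge h_0(\varepsilon,\eta)$ and all $n\ge 1$.*

1. *If $m\le(1-\eta)m_*$, every network on $\mathscr D_h$ has a compression with relative error $\varepsilon$ and hidden widths at most $n+h^2$. Its weights can be chosen independently of the original network.*
2. *If $m\ge(1+\eta)m_*$, there is a Step-ReLU network on $\mathscr D_h$ such that every compression with relative error $\varepsilon$ has a hidden width greater than $\sqrt{\eta\,2^{h-1}/h}$.*

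Here Step-ReLU is the radial activation with $\lambda(v)=1$ for $|v|\ge1$ and $\lambda(v)=0$ otherwise.

In particular, with $m\sim\alpha h\log h$ outputs, any fixed relative error above $e^{-1/\alpha}$ is achievable at width $n+h^2$. Any fixed error below it requires width $2^{h/2-o(h)}$ in the worst case, which for fixed $n$ is the same exponential rate as lossless compression. Every neural quiver with one input, one output and $h$ hidden vertices is a subquiver of $\mathscr D_h$, so rewiring does not avoid this lower bound.

For part (1), we give the gates widely separated magnitudes. Among the monomials $t^S$ of degree $k$, the product of the $k$ largest gates then dominates. The ordering of the gates thus selects one codebook vector in each degree, and their values supply the coefficients. The construction uses discontinuous gates and large weights. For part (2), we count sign patterns. Both proofs are in Appendix C.

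## 6. Conclusions and future work

When every output is wider than the number of hidden vertices, the worst-case cost of lossless compression is governed by $\min(P_i,P_i^*)$. On the dense quiver, the QR width is then exactly optimal wherever $P_i\le P_i^*$, and it can be exponentially too large elsewhere. With fewer outputs, the activations can absorb the whole computation. Allowing a fixed error extends this last regime by a factor of order $\log h$.

Three questions remain open here. First, we do not know whether the factor $1-\sqrt{h/m}$ is necessary for any quiver. Second, the term $h\log h\sim\log h!$ reflects the triangulation of the cube into $h!$ simplices. This suggests that the lossy threshold of a general quiver involves the volume of the convex hull of its paths. Third, we have not determined the lossy threshold for continuous activations with bounded weights.

## Appendix A. Lossless constructions

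### A.1. Proof of Theorem 4.1

We use the standard properties of semialgebraic dimension [BCR, §2.8].

**Lemma A.1.** *For generic choices of the $R_i$, each $C_i$ is injective on $T_i$.*

*Proof.* This is clear at sources. Let $i$ be hidden. Since $T_i\subseteq\prod_{j\to i}T_j$, the map $\operatorname{diag}(C_j)$ is injective on $T_i$ by induction. Let $T'$ be the image of $T_i$ under this map.

The vector $\Phi_i$ does not involve $t_i$, so $T_i$ and $T'$ are semialgebraic cones of dimension at most $n+h$. The set $\Delta$ of unit vectors in the cone $T'-T'$ therefore has dimension less than $2(n+h)$. For each $v\in\Delta$, the condition $R_iv=0$ has codimension $2(n+h)$. So the matrices that annihilate some element of $\Delta$ form a set of positive codimension. Every other $R_i$ is injective on $T'$. ∎

Step 3 is well defined provided $\ker L_j\subseteq\ker(L_i\iota_{ij})$. This is trivial when $j$ is a source. Suppose $j$ is hidden and $L_jv=0$. The vector $B_iA_i\iota_{ij}v=B_iW_{ij}A_jv$ is a block of $B_jA_jv$, so it vanishes. If $i$ is hidden, $C_jv=0$ also gives $C_i\iota_{ij}v=0$. Hence $L_i\iota_{ij}v=0$.

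Step 4 is possible because $L_i$ is injective on $T_i$, by Lemma A.1. Since $T_i$ is a closed cone, we also have $|L_iv|\ge c|v|$ on $T_i$ for some $c>0$. Thus $L_i$ is proper on $T_i$, and maps it homeomorphically onto a closed set. If $\lambda_i$ is continuous, Tietze's theorem gives a continuous $\lambda'_i$.

By induction, the new formal preactivations are
$$Z_i'=\sum_{j\to i}W'_{ij}\,t_jL_j\Phi_j=L_i\Phi_i.$$
Suppose the new and old gates agree at the vertices preceding $i$. Then the new gate at $i$ is
$$\lambda_i'\big(L_i\Phi_i(x,\theta(x))\big)=\lambda_i\big(A_i\Phi_i(x,\theta(x))\big)=\theta_i(x).$$
So all gates agree. Since $L_o=A_o$, the outputs agree too. The width bounds follow from $k_i=\operatorname{rank}L_i$. ∎

### A.2. Proof of Proposition 4.3

Let $g$ be the output preactivation, and number the hidden vertices by $[h]$. We first write
$$g(x)=b+\sum_{i=1}^h\mu_i(x)v_i,\qquad \mu_i(x)>0,$$
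with constant vectors $b,v_i\in\mathbb R^m$. Let $v_1,\dots,v_m$ be the standard basis.

- If $m<h$, take $b=0$, $v_{m+1}=-(1,\dots,1)$, $\mu_{m+1}=1+|g|$, and $\mu_i=g_i+\mu_{m+1}$ for $i\le m$. For the remaining $i$, take $v_i=0$ and $\mu_i=1$.
- If $m=h$ and $|g|<c$ on the given set, take $b=-(c,\dots,c)$ and $\mu_i=g_i+c$.

For each hidden $i$, choose a successor $i^+$ and a non-bias predecessor $i^-$. Put $\mu_o=1$ at the output. We will arrange that the gate at $i$ is $\mu_i/\mu_{i^+}>0$.

Give $i$ the feature space $\mathbb R^{n+1}\oplus\mathbb R^m$. The first component of its preactivation is $(1,x)$ if $i^-$ is the input, and is copied from the feature at $i^-$ otherwise. By induction it is a positive multiple of $(1,x)$. It therefore determines $x$, so the required gate is a function of the preactivation.

The second component is $v_i$ plus the second components of the features at all $j$ with $j^+=i$. Define the output preactivation by the same rule, with $b$ in place of $v_i$. Each $v_i$ reaches the output multiplied by the gates at $i,i^+,i^{++},\dots$, and this product telescopes to $\mu_i$. So the output preactivation is $g$. ∎

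### A.3. Proof of Theorem 4.4(1)

In Algorithm 1, let $C_i$ instead be the projection onto the $n$ coordinates belonging to the edge from the input to $i$. Step 3 remains well defined, because $C_i\iota_{ij}=0$ for hidden $j$. Every new hidden preactivation now contains $x$, so we may define $\lambda_i'$ to return $\theta_i(x)$. This gives $k_i\le\min(P_i,P_i^*+n)$.

If $m\le h$, give every hidden vertex the preactivation $(1,x)$. For $i\le m$, let its gate be the $i$-th coordinate of the original output preactivation. The output reads the first coordinates of these $m$ features. ∎

## Appendix B. Lossless lower bounds

In this appendix, $\mathcal V$ has complex coefficients, $N=\dim\mathcal V$, and varieties carry the Zariski topology. We use the fiber dimension theorem in two forms.

- For a morphism $\psi$ on an irreducible variety $U$, every component of every nonempty fiber has dimension at least $\dim U-\dim\psi(U)$.
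- For a morphism $\psi$ on a nonempty constructible set $Y$, the number $\dim Y-\dim\psi(Y)$ lies between the least and greatest dimensions of the nonempty fibers.

We also use that the $p\times q$ matrices of rank at most $r\le\min(p,q)$ have codimension $(p-r)(q-r)$.

### B.1. Relations

Let $y$ be a tuple of variables indexed by the output coordinates. For an integer $D$ and $f\in\mathcal V$, set
$$K(f)=\{G\in\mathbb C[x,y]:\ \deg G\le D,\ \ G(x,f(x,t))=0\text{ in }\mathbb C[x,t]\}.$$
The coordinates of $f$ have degree at most $h+1$ in $n+h$ variables. Take $D$ so large that
$$\binom{D+n+h+1}{n+h+1}>\binom{(h+1)D+n+h}{n+h}.$$
Comparing dimensions gives:

$(\ast)$ For every $f$ and every set $S$ of $h+1$ output coordinates, $K(f)$ contains a nonzero polynomial in $x$ and $y_S$.

The space $K(f)$ is the kernel of a matrix whose entries are polynomial in $f$. So $\dim K(f)$ attains its minimum precisely on a dense open set $U\subseteq\mathcal V$, and $K$ is a morphism from $U$ to a Grassmannian. Put $\nu=\dim K(U)$.

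**Lemma B.1.** *Let $f\in U$ be real. There is a network with path polynomial $f$, hidden activations $v\mapsto e^{-|v|^2}v$ and identity output activations that has the following property. If a compression is lossless on a nonempty open subset of $\mathbb R^n$, then its path polynomial $f'$ lies in $U$ and satisfies $K(f')=K(f)$.*

*Proof.* Give each hidden vertex $i$ width $P_i$ and incoming weights $W_{ij}=(c_i/c_j)\iota_{ij}$. Here $c_s=1$ at sources, and the other $c_i>0$ are to be chosen. Then $Z_i=c_i\Phi_i$, so the output weights can be chosen to give path polynomial $f$. The gates are
$$\theta_i=e^{-c_i^2u_i},\qquad u_i(x)=|\Phi_i(x,\theta(x))|^2.$$

We choose the $c_i$ in topological order so that the coordinates of $x$ and the gates are algebraically independent over $\mathbb C$. We work in the integral domain of complex-valued analytic functions on $\mathbb R^n$. Suppose the earlier gates have been chosen. Since $i$ is reachable from an input, $u_i$ is a nonconstant polynomial in $x$ and the earlier gates. By their independence, $u_i$ is a nonconstant function.

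Hence the functions $e^{-\gamma u_i}$, $\gamma\in\mathbb R$, are linearly independent. If $\gamma_1,\gamma_2,\dots>0$ are linearly independent over $\mathbb Q$, it follows that the $e^{-\gamma_ku_i}$ are algebraically independent. One of them is therefore transcendental over the finitely generated field of $x$ and the earlier gates. Take $c_i^2$ to be the corresponding $\gamma_k$.

Now let $G\in K(f')$. Applying (3.1) to the compression shows that $G(x,F(x))=0$ on an open set. By analyticity, $G(x,f(x,\theta(x)))=0$ everywhere. Algebraic independence then gives $G\in K(f)$. So $K(f')\subseteq K(f)$, and equality holds because $\dim K(f)$ is minimal. ∎

### B.2. Proof of Theorem 4.2

Fix a hidden vertex $i$ and put $\beta=(h/m)P_iP_i^*$.

**Lemma B.2.** *If $\mathcal F\subseteq U$ is a nonempty fiber of $K$, then $\dim H_i(\mathcal F)\le\beta$.*

*Proof.* For each $S$ as in $(\ast)$, choose a nonzero relation $G_S(x,y_S)$ common to all $f\in\mathcal F$. Let $\ell$ be its degree in $y$, and let $G_S^+$ be its homogeneous part of degree $\ell$ in $y$. Since $f$ has degree at most one in $t_i$, the coefficient of $t_i^\ell$ in $G_S(x,f)$ is $G_S^+(x,\partial_if)$. Therefore
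$$G_S^+(x,\partial_if)=0\qquad\text{for all }f\in\mathcal F.\tag{B.1}$$

Call $\xi\in\mathbb C^n$ *good* if none of the polynomials $G_S^+(\xi,\cdot)$ is zero. The good points form a dense open set. For an output $o$ and a good $\xi$, let $X_{o,\xi}\subseteq\mathbb C^{d_o}$ be the common zero set of those $G_S^+(\xi,\cdot)$ for which $S$ consists of coordinates of $o$. Any $h+1$ coordinates are algebraically dependent on $X_{o,\xi}$, so $\dim X_{o,\xi}\le h$.

Let $N_o$ be $P_i$ times the number of paths from $i$ to $o$. Each coordinate of $\partial_if_o$ lies in a fixed space spanned by $N_o$ monomials. Evaluations at the points of a dense set span the dual of this space. We can therefore choose $N_o$ points $(\xi,\tau)$, each with $\xi$ good, such that the values at these points determine its elements.

By (B.1), evaluation at these points sends $\partial_if_o$ into a product of $N_o$ sets of the form $X_{o,\xi}$. Evaluation is linear and injective, so
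$$\dim H_i(\mathcal F)\le\sum_ohN_o\le\frac hm\sum_od_oN_o=\beta.\qquad∎$$

Consider the morphism $\psi=(K,H_i)$ on $U$. By Lemma B.2, $\dim\psi(U)\le\nu+\beta$. So every nonempty fiber of $\psi$ has dimension at least $N-\nu-\beta$.

Let $0\le r\le\min(P_i,P_i^*)$ satisfy $(P_i-r)(P_i^*-r)>\beta$, and set
$$Y_{i,r}=\{f\in U:\operatorname{rank}H_i(f)\le r\}.$$
Since $H_i$ is surjective, $\dim Y_{i,r}<N-\beta$. The set $Y_{i,r}$ is a union of fibers of $\psi$. Hence each nonempty fiber of $K$ restricted to $Y_{i,r}$ has dimension at least $N-\nu-\beta$. It follows that
$$\dim K(Y_{i,r})<(N-\beta)-(N-\nu-\beta)=\nu.$$

Thus the set of $f\in U$ for which $K(f)$ avoids the closures of all the finitely many sets $K(Y_{i,r})$ is open and nonempty. It contains a real point $f$, to which we apply Lemma B.1. If a compression is lossless on an open set, its path polynomial $f'$ lies in $U$ but in no $Y_{i,r}$. So for every hidden $i$, the rank $r=\operatorname{rank}H_i(f')$ satisfies
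$$\Big(1-\frac r{\min(P_i,P_i^*)}\Big)^2\le\Big(1-\frac r{P_i}\Big)\Big(1-\frac r{P_i^*}\Big)\le\frac hm.$$
Finally, $k_i\ge r$ by (3.2). ∎

### B.3. Proof of Theorem 4.4(2)

On $\mathscr D_h$, the space $\mathcal V$ consists of all polynomial maps to $\mathbb C^m$ that are affine in $x$ and have degree at most one in each $t_j$. Let $\Gamma$ be the $2h$-dimensional group of substitutions $t_j\mapsto a_jt_j+b_j$ with $a_j\ne0$. It acts on $\mathcal V$ and preserves $K(f)$. It also preserves $\operatorname{rank}H_i(f)$, since it changes $H_i(f)$ by the factor $a_i$ and by invertible row and column operations. We show that $\Gamma$ accounts for the whole dimension of a general fiber of $K$.

**Lemma B.3.** *Let $m>h$ and let $f\in\mathcal V$ be general. If $g=\sum_j\xi_j\,\partial_jf$ lies in $\mathcal V$, where $\xi_j\in\mathbb C(x,t)$, then $\xi_j\in\mathbb C+\mathbb Ct_j$ for each $j$.*

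*Proof.* At any point $(x,t)$, the Jacobian $J=(\partial_1f,\dots,\partial_hf)$ is a surjective linear function of $f$. Rank-deficient $m\times h$ matrices have codimension $m-h+1\ge2$. So for general $f$, the points where $J$ drops rank have codimension at least $2$, and the maximal minors of $J$ have no common factor. By Cramer's rule, the denominator of $\xi_j$ divides every maximal minor. Hence each $\xi_j$ is a polynomial.

For general $f$, each of the following families is linearly independent over $\mathbb C(x,t)$. Independence is an open condition, so one example suffices in each case.

- (a) The parts of $\partial_1f,\dots,\partial_hf$ of degree one in $x$. An example is $f_j=x_1t_j$ for $j\le h$.
- (b) For each fixed $k$, the vectors $\partial_kf$ and $\partial_k\partial_jf$ with $j\ne k$. An example is $f_k=t_k$ and $f_j=t_kt_j$ for the other $j\le h$.

These are the leading parts of the $\partial_jf$ in $x$ and in $t_k$, respectively. So leading terms cannot cancel in $\sum_j\xi_j\partial_jf$. Since $g$ is affine in $x$, (a) shows that no $\xi_j$ involves $x$. Since $g$ has degree at most one in $t_k$, (b) shows that $\xi_k$ has degree at most one in $t_k$ and that no other $\xi_j$ involves $t_k$. ∎

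Call $f$ *degenerate* if $x_1,\dots,x_n,f_1,\dots,f_h$ are algebraically dependent. Equivalently, $\det(\partial_jf_b)_{j,b\le h}=0$, so the degenerate maps form a proper closed set. This set is the increasing union, over $D$, of the closed sets where a dependence of degree at most $D$ exists. An irreducible complex variety is not a countable union of proper closed subsets, so the union stabilizes.

We may therefore take $D$ in B.1 so large that $f$ is degenerate exactly when $K(f)$ contains a nonzero element of $\mathbb C[x,y_1,\dots,y_h]$. Let $U'$ be the set of nondegenerate points of $U$. It is dense and open, and it is a union of fibers of $K$. Every $\Gamma$-orbit in $U'$ has dimension $2h$, because the tangent vectors $\partial_jf$ and $t_j\partial_jf$ are linearly independent over $\mathbb C$.

We claim that $\nu\ge N-2h$. Take a general $f\in U'$. For each $b>h$, use $(\ast)$ to choose a nonzero $G_b\in K(f)$ of least degree in the variables $x,y_1,\dots,y_h,y_b$. It involves $y_b$, by nondegeneracy. By minimality of the degree, $(\partial G_b/\partial y_b)(x,f)\ne0$. So the $m-h$ covectors $\nabla_yG_b(x,f)$ are independent over $\mathbb C(x,t)$. They annihilate the $h$ independent vectors $\partial_jf$, which therefore span their common kernel.

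Every point $f'$ of the fiber of $K$ through $f$ satisfies $G_b(x,f')=0$. So every tangent vector $g$ to this fiber at $f$ lies in that common kernel. By Lemma B.3, the tangent space has dimension at most $2h$. Hence $N-\nu\le2h$, as claimed.

Let $Y$ be the set of $f\in U'$ for which some $H_i(f)$ has rank less than $\min(P_i,P_i^*)$. Then $\dim Y<N$ and $Y$ is $\Gamma$-stable, so
$$\dim K(Y)\le\dim Y-2h<\nu.$$
Choose a real $f\in U'$ with $K(f)$ outside the closure of $K(Y)$, and apply Lemma B.1. If a compression is lossless on an open set, its path polynomial lies in $U'\setminus Y$. Now (3.2) gives $k_i\ge\min(P_i,P_i^*)$ for every $i$. ∎

## Appendix C. Lossy compression

### C.1. A codebook indexed by permutations

For part (1) of Theorem 5.1 we may assume $m=\lfloor(1-\eta)m_*\rfloor$, by padding the output with zeros and discarding the extra coordinates afterwards. Put $\ell=h-1$. For $S\subseteq[\ell]$, let $\sigma(S)\in\mathbb Z/\ell$ be the sum of its elements.

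Given vectors $g_{k,a}\in\mathbb R^m$, indexed by $k\in[\ell]$ and $a\in\mathbb Z/\ell$, a *codeword* is a vector
$$\sum_{k=1}^{\ell}c_k\,g_{k,\sigma(\pi([k]))},\tag{C.1}$$
where $\pi$ is a permutation of $[\ell]$ and the $c_k$ are real.

**Lemma C.1.** *For large $h$, there are vectors $g_{k,a}$, a number $\gamma>0$, and finitely many codewords such that every unit vector is within $\varepsilon-\gamma$ of one of these codewords.*

*Proof.* Put $\delta=\eta/6$ and $\tau=2(1-2\delta)(\log h)/m$. Choose the $g_{k,a}$ independently and uniformly from the unit sphere. We first show that, for a fixed unit vector $v$ and large $h$,
$$\Pr\big[\langle v,g_{k,a}\rangle^2\ge\tau\big]\ge h^{\delta-1}.\tag{C.2}$$
In terms of independent standard Gaussians $X_1,\dots,X_m$, the event is $(1-\tau)X_1^2\ge\tau\sum_{j\ge2}X_j^2$. By Markov's inequality, the sum is at most $(1+\delta)m$ with probability at least $\delta/(1+\delta)$. Independently,
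$$X_1^2\ge\frac{\tau(1+\delta)m}{1-\tau}=\big(2(1-\delta-2\delta^2)+o(1)\big)\log h$$
holds with probability $h^{-1+\delta+2\delta^2+o(1)}$. This proves (C.2).

Fix a unit vector $r_0$, and build a codeword greedily. At step $k$ there are $h-k$ choices for $\pi(k)$, and they give distinct residues $\sigma(\pi([k]))$. Choose the one whose vector $g=g_{k,\sigma(\pi([k]))}$ maximizes $|\langle r_{k-1},g\rangle|$. Set $c_k=\langle r_{k-1},g\rangle$ and $r_k=r_{k-1}-c_kg$. Then $|r_k|^2=|r_{k-1}|^2-c_k^2$. Say that step $k$ *fails* if $c_k^2<\tau|r_{k-1}|^2$.

The vectors with first index $k$ are independent of all earlier steps. So for $k\le(1-\delta)h$, the conditional probability of failure is at most
$$(1-h^{\delta-1})^{\delta h}\le\exp(-\delta h^\delta).$$
The probability that at least $\delta h$ of these steps fail is therefore at most $2^h\exp(-\delta^2h^{1+\delta})$. Outside this event, at least $(1-3\delta)h$ steps succeed, and the distance from $r_0$ to the codeword is
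$$|r_\ell|\le\exp\big(-\tau(1-3\delta)h/2\big)\le\varepsilon':=\varepsilon^{(1-5\delta)/(1-\eta)}<\varepsilon.$$

Put $\gamma=(\varepsilon-\varepsilon')/2$. The sphere has a $\gamma$-net with at most $(3/\gamma)^m=e^{O(h\log h)}$ points. By a union bound, for large $h$ some choice of the $g_{k,a}$ works for every point of the net. Since $\varepsilon'+\gamma=\varepsilon-\gamma$, the lemma follows. ∎

### C.2. Proof of Theorem 5.1(1)

Move each of the finitely many codewords in Lemma C.1 by less than $\gamma/2$, so that all their coefficients $c_k$ are nonzero. For $s>0$, define
$$q_s(t_1,\dots,t_\ell)=\sum_{\emptyset\ne S\subseteq[\ell]}s^{-|S|(|S|+1)/2}\;t^S\,g_{|S|,\sigma(S)}.$$

Given one of the codewords (C.1), substitute $t_{\pi(k)}=s^kc_k/c_{k-1}$, with $c_0=1$. For $J\subseteq[\ell]$, the monomial $t^{\pi(J)}$ is then a constant times $s^{\sum_{j\in J}j}$. If $|J|=k$, this exponent is at least $k(k+1)/2$. Equality holds only for $J=[k]$, where the constant is $c_k$. So $q_s(t)$ tends to the codeword as $s\to0$.

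Fix $s$ so small that the error is less than $\gamma/2$ for each of the codewords. Then every unit vector is within $\varepsilon$ of a value of $q_s$.

It remains to compute $t_hq_s$ with a narrow network. Let $e_{k,a}$, for $0\le k\le\ell$ and $a\in\mathbb Z/\ell$, be a basis of $\mathbb R^{h\ell}$. For $i\in[h]$, put
$$u_i=\sum_{S\subseteq[i-1]}t^Se_{|S|,\sigma(S)}.$$
Let $E_j$ be the linear map with $E_je_{k,a}=e_{k+1,a+j}$ for $k<\ell$ and $E_je_{\ell,a}=0$. Grouping the sets $S$ by their largest element gives
$$u_i=e_{0,0}+\sum_{j<i}E_j(t_ju_j).$$
Hence there are weights on $\mathscr D_h$ with formal preactivations $Z_i=(x,u_i)$, of width $n+h\ell$. Since $t_hq_s$ is a linear function of $t_hu_h$, we can take it as the path polynomial.

Every hidden preactivation contains $x$, so the gates can be arbitrary functions of $x$. Given $F$, set $\theta_h(x)=|F(x)|$. When $F(x)\ne0$, choose the other gates so that $q_s$ is within $\varepsilon$ of $F(x)/|F(x)|$. When $F(x)=0$, choose them arbitrarily. The resulting network has relative error $\varepsilon$. ∎

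### C.3. Proof of Theorem 5.1(2)

We may assume $n=1$ and $m=\lceil(1+\eta)m_*\rceil$. Indeed, the original network can ignore further inputs and set further outputs to zero. Restricting a compression to the first input axis and discarding the extra outputs increases neither its widths nor its error.

**Lemma C.2.** *For any $y_0,\dots,y_{2^h-1}\in\mathbb R^m$, some Step-ReLU network on $\mathscr D_h$ satisfies $F(x)=y_x$ for $x=0,\dots,2^h-1$.*

*Proof.* Choose weights with formal preactivations
$$Z_i=\Big(2^{i-h}\big(x-\sum_{j<i}2^{h-j}t_j\big),\ \ \big(2^{-h}t^S\big)_{S\subseteq[i-1]}\Big).$$
This is possible because each $t^S$ with $S\neq\emptyset$ is a multiple of a coordinate of $t_jZ_j$, where $j=\max S$.

We claim that $\theta_i(x)$ is the $i$-th of the $h$ binary digits of $x$, counted from the left. Suppose this holds for all $j<i$. If the $i$-th digit is $1$, the first coordinate of $z_i$ is at least $1$. If it is $0$, then
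$$|z_i|^2\le(1-2^{-h})^2+2^{h-1}4^{-h}<1.$$
This proves the claim. The path polynomial can be any multilinear polynomial in $t$, so it can take arbitrary values on $\{0,1\}^h$. ∎

We use Warren's theorem in the following form [Wa, GJ]. If $s\ge p$, then $s$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8eds/p)^p$ sign vectors in $\{-,0,+\}^s$.

Put $k=\lfloor\sqrt{\eta2^{h-1}/h}\rfloor$. A network with hidden widths at most $k$ can be padded to widths exactly $k$. For large $h$, its number of weights is then
$$\binom h2k^2+hk(m+2)+2m\le\frac\eta2\,h2^h.$$
Treat these weights as free variables, together with the $h$ gate values at each of the $2^h$ inputs of Lemma C.2. Adding unused variables, we may assume there are exactly $p=\lfloor(1+\eta/2)h2^h\rfloor$ of them. By (3.1), the outputs $(F'(x))_x$ of any such network lie in the image of a single polynomial map
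$$\Psi:\mathbb R^p\to(\mathbb R^m)^{2^h},\qquad\deg\Psi\le2h+1.$$

Fix $\delta>0$ so small that
$$(1+\eta)\log\frac1{\varepsilon+4\delta}>\Big(1+\frac\eta2\Big)\log\frac1\varepsilon.\tag{C.3}$$
Let $\Theta$ consist of the numbers $\pm\delta m^{-1/2}(1+\delta)^j$ for $j=0,1,\dots$, up to and including the first of absolute value greater than $2$. Then $|\Theta|=O(\log m)$.

Suppose $u,v\in\mathbb R^m$ have norm at most $2$, and $u_a-\vartheta$ and $v_a-\vartheta$ have the same sign for all $a\in[m]$ and $\vartheta\in\Theta$. Then $|u_a-v_a|\le2\delta m^{-1/2}+\delta|u_a|$ for each $a$, so
$$|u-v|\le4\delta.\tag{C.4}$$

Apply Warren's theorem to the $s=m2^h|\Theta|$ differences between a coordinate of $\Psi$ and an element of $\Theta$. For large $h$ we have $1\le s/p=O(\log^2h)$. So the number $M$ of sign vectors satisfies
$$\log M\le\big(1+\tfrac\eta2+o(1)\big)\,2^h\,h\log h.$$
Consider the points $(v_x)_x$ in the image of $\Psi$ with $|v_x|\le2$ for all $x$. Choose one representative for each sign vector that they realize.

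Now let $(y_x)_x$ be a tuple of points of the unit ball, and suppose the network of Lemma C.2 has a compression of width at most $k$ and relative error $\varepsilon$. Then $|F'(x)-y_x|\le\varepsilon$ and $|F'(x)|\le2$ at each of the $2^h$ inputs. By (C.4), some representative satisfies $|y_x-v_x|\le\varepsilon+4\delta$ for all $x$.

Such tuples therefore occupy at most a fraction $M(\varepsilon+4\delta)^{m2^h}$ of the product of the unit balls. The logarithm of this bound is at most
$$2^hh\log h\left(1+\frac\eta2+o(1)-(1+\eta)\frac{\log(1/(\varepsilon+4\delta))}{\log(1/\varepsilon)}\right),$$
which is negative for large $h$ by (C.3). Hence some tuple gives a Step-ReLU network with no such compression. ∎
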